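# Exact SDoF Region of the $K$-Receiver Wiretap Channel With $K+1$ Transmit Antennas and Delayed CSIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with at least $K+1$ antennas sends independent messages to $K$ single-antenna receivers over i.i.d. Rayleigh fading, and hides them from a single-antenna external eavesdropper. With delayed channel state information at the transmitter (CSIT), the secure degrees of freedom (SDoF) are known for $K=1$. For $K=2$, the published bounds on the sum SDoF are $36/37$ and $16/15$. We determine the whole SDoF region for every $K$, both when the eavesdropper's channel is reported with delay and when it is never reported. With $H_K$ the $K$-th harmonic number, the respective sum SDoF are
$$\frac{K}{H_K+(H_{K+1}-1)/K}\qquad\text{and}\qquad\frac{K^2}{(K+1)H_K}.$$
We extend both regions to receivers that switch together between perfect and delayed CSIT, and show that separate coding over these states is optimal. When the eavesdropper also alternates between perfect and delayed CSIT, we determine the sum SDoF provided that the fraction of all-delayed slots is below an explicit threshold. If that fraction is positive and $K\ge2$, joint coding across states is then strictly better than separate coding. The converses hold for arbitrary codes.

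## I. Introduction

The number of streams that a multi-antenna transmitter can deliver depends on what it knows about the channel. Maddah-Ali and Tse [2] proved that completely outdated CSIT still gives $K/H_K$ degrees of freedom in the $K$-user multi-input single-output (MISO) broadcast channel. Tandon *et al.* [3] let the CSIT of two users alternate over time, and found that coding across the states can beat coding within each state.

Outdated CSIT also provides secrecy. For one receiver and one eavesdropper, Yang *et al.* [4] showed that the SDoF is $2/3$ when both channels are reported with delay. Lashgari and Avestimehr [5] showed that it is $1/2$ when the eavesdropper reports nothing. Tandon, Piantanida and Shamai [6] posed the problem with $K$ receivers, one eavesdropper and $K+1$ transmit antennas. For $K=2$ they placed the sum SDoF between $36/37$ and $16/15$. Awan, Zaidi and Sezgin [1] introduced alternating CSIT into this model. They solved the single-receiver case and several fixed two-receiver states, and achieved a sum SDoF of $30/29$ when two receivers take turns supplying perfect CSIT. They named the $K$-user models as the wider goal.

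In this work we treat an arbitrary number of receivers. Throughout, the fading is i.i.d. Rayleigh, the transmitter has at least $K+1$ antennas, and every other node has one. In each slot, all legitimate receivers supply the same kind of CSIT. Our contributions are as follows.

1. We characterize the SDoF region when the eavesdropper supplies delayed CSIT (Theorem 1). This solves the problem of [6]. The two-receiver sum SDoF is $24/23$.
2. We characterize the SDoF region when the eavesdropper supplies no CSIT (Theorem 2). This removes the assumption in [1], [6] that an adversary reports its channel truthfully.
3. When the eavesdropper alternates between perfect and delayed CSIT, we give a sum SDoF bound that is tight if the all-delayed state is sufficiently rare (Theorem 3). For $K=1$ the condition always holds, and we recover [1, Theorem 1].

The main difficulty is achievability at unequal rates. A receiver with a large demand needs more secret key than the artificial-noise slots give it, and must get the rest by overhearing traffic meant for others. We reduce secrecy to a rank condition and decoding to a family of network flow problems. We then solve those problems explicitly.

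We now relate this work to the closest earlier results. Broadcast channels in which messages are hidden from the *other receivers* are a different model. They are treated in [7] for two users with alternating CSIT, and in [8] for $K$ users with delayed CSIT. The scheme of [8] creates analog keys from artificial noise and then runs an encrypted version of [2]. For erasure channels, [9] showed that the key need only be as large as what the adversary overhears. We use both ideas. We also use the reuse of channel outputs as keys [10], the algebraic method of network coding [11], and the aligned images argument [12].

Section II gives the model. Sections III–V state the results, Section VI contains the coding scheme, and Section VII concludes. The converses are in the appendices.

*Notations:* We write $[k]=\{1,\dots,k\}$, $[0]=\emptyset$, $H_k=\sum_{i\le k}1/i$ and $a^+=\max(a,0)$. A set used as a subscript on messages or outputs collects the corresponding variables. Logarithms are binary.

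## II. System Model and Definitions

The transmitter has $M\ge K+1$ antennas. Nodes $1,\dots,K$ are the receivers and node $0$ is the eavesdropper. In slot $t$,
$$y_{k,t}=\mathbf h_{k,t}\mathbf x_t+n_{k,t},\qquad k=0,\dots,K,$$
and we write $z_t=y_{0,t}$. All channel entries and noises are i.i.d. $\mathcal{CN}(0,1)$. The matrix with rows $\mathbf h_{k,t}$ is $\mathbf S_t$. The power constraint is $\sum_{t\le n}\mathbb E\|\mathbf x_t\|^2\le nP$.

Each slot has a two-letter CSIT state. The first letter refers to all $K$ receivers and the second to the eavesdropper.

- $P$: the transmitter knows the channel in the current slot.
- $D$: it learns the channel at the end of the slot.
- $N$: it never learns the channel. This letter is used only for the eavesdropper.

For $K=2$, our state $DD$ is thus the state $DDD$ of [1]. The limiting fractions of the states are $\lambda_{PP},\lambda_{PD}$, and so on. We write $\lambda_P$ and $\lambda_D=1-\lambda_P$ for the fractions with first letter $P$ and $D$. The state sequence is deterministic, and the code may choose its order. The converses hold for every order.

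**Definition 1.** The messages $W_1,\dots,W_K$ are independent and uniform, with rates $R_1,\dots,R_K$. A code computes $\mathbf x_t$ from the messages, private randomness and the CSIT available in slot $t$. Receiver $k$ estimates $W_k$ from $(y_k^n,\mathbf S^n)$. The rates are achievable if, for a sequence of codes, all error probabilities vanish and
$$\tfrac1n I(W_{[K]};z^n,\mathbf S^n)\to0 .$$

**Definition 2.** The SDoF region is the closure of the set of $\mathbf d\ge0$ for which there are achievable rates with $\liminf_{P\to\infty}R_k(P)/\log P\ge d_k$ for all $k$.

Given $\mathbf d$, let $\delta_1\ge\dots\ge\delta_K$ be the numbers $(d_k-\lambda_P)^+$ in decreasing order.

## III. SDoF Region With Delayed CSIT From the Eavesdropper

**Theorem 1.** If only the states $PP$, $PD$ and $DD$ occur, the SDoF region is the set of $\mathbf d\ge0$ satisfying
$$\sum_{k=1}^{j}\frac{\delta_k}{k}+\frac{i+1}{i(j+1)}\sum_{k=1}^{i}\frac{\delta_k}{k+1}\le\lambda_{DD},\qquad 1\le i\le j\le K. \tag{1}$$

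*Proof.* Achievability is proved in Section VI-D and the converse in Appendix A. ∎

**Corollary 1.** In the fixed state $DD$, the sum SDoF is
$$\frac{K}{H_K+(H_{K+1}-1)/K}. \tag{2}$$

*Proof.* The region is convex and symmetric, so we may take equal rates. The number $\frac{i+1}{i}(H_{i+1}-1)$ is the average of $1,\dots,i$ with weights proportional to $1/(k(k+1))$, so it increases with $i$. For a given $j$, the strongest constraint therefore has $i=j$ and coefficient $H_j+(H_{j+1}-1)/j$. From $j$ to $j+1$, the first term rises by $1/(j+1)$ and the second falls by at most $1/(2(j+1))$. Hence $i=j=K$ is binding. ∎

**Remark 1.** For $K=2$, $\lambda_{DD}=1$ and $d_1\ge d_2$, the region is
$$3d_1\le2,\qquad 8d_1+3d_2\le6,\qquad 15d_1+8d_2\le12 .$$
Its nonzero corners are $(\frac23,0)$, $(\frac23,\frac29)$, $(\frac{12}{19},\frac6{19})$ and $(\frac{12}{23},\frac{12}{23})$. The sum $24/23$ uses no instantaneous CSIT, yet exceeds the $30/29$ achieved in [1] with alternating perfect CSIT. The comparison of $30/29$ with $1$ in [1] therefore does not by itself show a gain from alternation.

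**Remark 2.** In state $DD$, the point with $d_1=2/3$ and $d_k=2/(3(k+1))$ for $k\ge2$ satisfies (1). Receiver 1 keeps its single-user optimum while the total SDoF of the others grows without bound in $K$. Without secrecy, giving one receiver its single-user optimum leaves nothing for the others [2].

## IV. SDoF Region With No CSIT From the Eavesdropper

**Theorem 2.** If only the states $PN$ and $DN$ occur, the SDoF region is the set of $\mathbf d\ge0$ satisfying
$$\sum_{k=1}^{j}\frac{\delta_k}{k}\le\frac{j}{j+1}\,\lambda_{DN},\qquad 1\le j\le K. \tag{3}$$
In the fixed state $DN$, the sum SDoF is $K^2/((K+1)H_K)$.

*Proof.* See Section VI-D and Appendix A. The sum follows because $(j+1)H_j/j$ increases with $j$. ∎

**Remark 3.** This is also the region when the eavesdropper's reports cannot be trusted. The scheme ignores the reports. Conversely, the eavesdropper may report an independent fictitious channel. That channel acts as an extra receiver of rate zero, and the converse, which holds for every $M$, again gives (3).

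## V. Sum SDoF With Alternating CSIT From the Eavesdropper

**Theorem 3.** If only the states $PP$, $PD$, $DP$ and $DD$ occur, then
$$\sum_{k=1}^K d_k\le K\lambda_P+\frac{K}{H_K}\Big(\lambda_{DP}+\frac{2K}{2K+1}\lambda_{DD}\Big). \tag{4}$$
The right side is the sum SDoF whenever
$$\lambda_{DD}\le\frac{2K+1}{2K^2H_K+1}\,\lambda_D . \tag{5}$$

*Proof.* See Section VI-E and Appendix A. ∎

**Remark 4 (Synergistic gains).** For $K=1$, (5) always holds and (4) equals $1-\lambda_{DD}/3$, which separate coding attains [1]. In general, a $DD$ slot contributes $K/(H_K+H_K/(2K))$ to (4), whereas under separate coding it contributes at most (2). For $K\ge2$ we have $H_K/2<H_{K+1}-1$. Joint coding is then strictly better than the best separate coding whenever $\lambda_{DD}>0$ and (5) holds.

## VI. Coding Scheme

We use $K+1$ antennas, labeled $0,\dots,K$. In this section an *output* is noiseless unless stated otherwise.

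### A. Secrecy from a rank condition

A *linear block* of length $T$ has data inputs $\mathbf c_k\in\mathbb C^{m_k}$, $k\in[K]$, and an artificial-noise input $\mathbf u$. Each slot carries a linear function of $(\mathbf c,\mathbf u)$. Its coefficients are polynomials in the channel entries then known to the transmitter. Let $\mathbf Y_k$ and $\mathbf Z$ be the matrices that map $(\mathbf c,\mathbf u)$ to the outputs of receiver $k$ and of the eavesdropper. Let $\mathbf Y_A$ stack the $\mathbf Y_k$ with $k\in A$.

**Lemma 1.** Suppose that almost surely:

- **(R1)** for each $k$, $\mathbf c_k$ is a linear function of the outputs of receiver $k$;
- **(R2)** $\operatorname{rank}[\mathbf Y_A;\mathbf Z]-\operatorname{rank}\mathbf Z\ge\sum_{k\in A}m_k$ for every $A\subseteq[K]$.

Then the SDoF tuple $(m_1,\dots,m_K)/T$ is achievable with the CSIT states of the block.

*Proof.* We first extract keys. Rado's theorem [13] states the following. If subspaces $V_1,\dots,V_K$ satisfy $\dim\sum_{k\in A}V_k\ge\sum_{k\in A}m_k$ for all $A$, then one can choose $m_k$ vectors from each $V_k$ so that all chosen vectors are independent.

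Fix a channel realization at which (R2) holds and $\mathbf Z$ has its maximal rank. Apply the theorem to the row spaces of the $\mathbf Y_k$ modulo that of $\mathbf Z$. We obtain constant matrices $\mathbf F_k\in\mathbb C^{m_k\times T}$ such that the rows of $\mathbf Q=[\mathbf F_1\mathbf Y_1;\dots;\mathbf F_K\mathbf Y_K]$ are independent modulo the rows of $\mathbf Z$. A minor that witnesses this is a nonzero polynomial in the channels, so the property holds almost surely. Equivalently,
$$\mathbf Q\text{ maps }\ker\mathbf Z\text{ onto }\mathbb C^{m_1+\dots+m_K}. \tag{6}$$

Next, run blocks $r=0,\dots,\nu$. The vectors $\mathbf c^0,\mathbf u^0,\dots,\mathbf u^\nu$ are artificial noise, and we collect them in $\mathbf w$. For $r\ge1$, information symbols $\mathbf v_k^r$ are sent as
$$\mathbf c_k^r=\mathbf v_k^r+\mathbf F_k\cdot(\text{outputs of receiver }k\text{ in block }r-1).$$
The transmitter can form these from delayed CSIT of the receivers. By (R1), $\mathbf v_k=(\mathbf v_k^r)_r$ is a linear function of the outputs of receiver $k$. Applying that function to the noisy outputs gives $\hat{\mathbf v}_k=\mathbf v_k+\mathbf D_k\mathbf n_k$, where $\mathbf D_k$ depends only on the channels.

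The eavesdropper receives $\mathbf z=\mathbf E\mathbf v+\mathbf E'\mathbf w+\mathbf n_0$. We claim that $\operatorname{range}\mathbf E\subseteq\operatorname{range}\mathbf E'$ almost surely. Given $\mathbf v$, set $(\mathbf c^\nu,\mathbf u^\nu)=0$. For $r=\nu,\dots,1$, use (6) to choose $(\mathbf c^{r-1},\mathbf u^{r-1})\in\ker\mathbf Z^{r-1}$ whose image under $\mathbf Q^{r-1}$ is $\mathbf c^r-\mathbf v^r$. The resulting $\mathbf w$ satisfies $\mathbf E\mathbf v+\mathbf E'\mathbf w=0$, which proves the claim.

Let $\mathbf v$ and $\mathbf w$ be i.i.d. $\mathcal{CN}(0,\epsilon P)$. Polynomials in Gaussian variables have finite moments, so a small constant $\epsilon$ meets the power constraint. Fatou's lemma gives
$$I(\mathbf v_k;\hat{\mathbf v}_k\mid\mathbf S)\ge\nu m_k\log P-o(\log P).$$
Also,
$$I(\mathbf v;\mathbf z\mid\mathbf S)=\mathbb E\log\frac{\det\big(\mathbf I+\epsilon P(\mathbf E\mathbf E^*+\mathbf E'\mathbf E'^*)\big)}{\det(\mathbf I+\epsilon P\mathbf E'\mathbf E'^*)}=o(\log P).$$
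Indeed, the integrand divided by $\log P$ tends to zero by the claim. For $P\ge2$ it is dominated by a constant times $1+\log(1+\|[\mathbf E\ \mathbf E']\|^2)$.

Finally, repeat the chain independently. Write $\mathbf E\mathbf v=\sum_k\mathbf E_k\mathbf v_k$. For each $k$ we have a memoryless wiretap channel with input $\mathbf v_k$, legitimate observation $(\hat{\mathbf v}_k,\mathbf S)$, and wiretap observation $(\mathbf E_k\mathbf v_k+\mathbf E'\mathbf w+\mathbf n_0,\mathbf S)$.

On a memoryless wiretap channel, every rate below $I(V;Y)-I(V;Z)$ is achievable if the input law meets the power constraint [14], [15]. Here the wiretap term is at most $I(\mathbf v;\mathbf z\mid\mathbf S)$, so the rate is at least $\nu m_k\log P-o(\log P)$ per chain. Use such a code independently for each $k$. By the chain rule, the joint leakage is at most the sum over $k$ of the leakage of $W_k$ when all other messages and codewords are revealed. Each term is the leakage of the $k$-th wiretap code, and is $o(n)$. Letting $\nu\to\infty$ completes the proof. ∎

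### B. A family of linear blocks

Every slot has a *type* $J\subseteq[K]$ and is either *hidden* or *exposed*. Exposed slots carry only combinations that the eavesdropper already holds. There are $\alpha_J$ hidden and $\omega_J$ exposed slots of type $J$, with $\omega_\emptyset=0$. Types are processed in order of increasing size, with hidden slots first.

A slot of type $\emptyset$ carries $K+1$ new entries of $\mathbf u$. For $J\ne\emptyset$ the transmitter forms two lists.

- The *hidden list* of $J$ contains, for each $l\in J$, the outputs of receiver $l$ in the hidden slots of type $J\setminus\{l\}$. If $J=\{k\}$, it also contains the entries of $\mathbf c_k$.
- The *exposed list* of $J$ contains the eavesdropper's outputs in the hidden slots of type $J$. For each $l\in J$, it also contains the outputs of receiver $l$ in the exposed slots of type $J\setminus\{l\}$.

In each slot, each antenna sends a linear combination of the corresponding list, with constant coefficients. Delayed CSIT suffices for this. If every $\omega_J$ is zero, the eavesdropper's channel is never used.

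For each $k$, define a network $\mathcal N_k$. It has a sink, and two vertices $J$ and $J^*$ for each $J\ni k$. Its source is $\{k\}$.

- From $J$ there are arcs of capacity $\alpha_J$ to the sink, to $J^*$, and to each $J\cup\{l\}$ with $l\in[K]\setminus J$.
- From $J^*$ there are arcs of capacity $\omega_J$ to the sink and to each $(J\cup\{l\})^*$ with $l\in[K]\setminus J$.

**Lemma 2.** Suppose that:

1. each $\mathcal N_k$ carries a flow of value $m_k$;
2. for each $J\ne\emptyset$, the hidden list of $J$ has at least $(K+1-|J|)\alpha_J$ entries;
3. $(|A|+1)\sum_{J\cap A=\emptyset}\alpha_J\ge\sum_J\alpha_J$ for each nonempty $A\subseteq[K]$.

Then the coefficients can be chosen so that (R1) and (R2) hold.

*Proof.* We need finitely many minors to be nonzero. Each is a polynomial in the coefficients and the channels. It suffices to make each one nonzero at some point, which may differ from minor to minor. Almost every choice of coefficients then works for all of them, for almost all channels. We always evaluate at $\mathbf S_t=\mathbf I$, where antenna $l$ is heard only by node $l$.

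*(R1).* Call a slot *own* if its type contains $k$. A list entry used in an own slot is an entry of $\mathbf c_k$, an output of an earlier own slot, or an output of receiver $k$ in a slot that is not own. By induction, the outputs of receiver $k$ in own slots equal $\mathbf C\mathbf c_k$ plus a known combination of its other outputs, where $\mathbf C$ is a polynomial matrix. We need $\operatorname{rank}\mathbf C=m_k$.

Decompose an integral flow into $m_k$ paths, and route one entry of $\mathbf c_k$ along each. An arc leaving $J$ uses a hidden slot of type $J$, and an arc leaving $J^*$ uses an exposed one. An arc that adds $l$ uses antenna $l$, the arc $J\to J^*$ uses antenna $0$, and an arc to the sink uses antenna $k$. The capacities ensure that no antenna is needed twice in one slot. Set all other coefficients to zero. Every entry of $\mathbf c_k$ then reaches receiver $k$ alone, so $\operatorname{rank}\mathbf C=m_k$.

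*(R2).* By induction, every exposed input is a combination of the eavesdropper's outputs in hidden slots. Hence $\operatorname{rank}\mathbf Z\le\sum_J\alpha_J$.

For a lower bound on $\operatorname{rank}[\mathbf Y_A;\mathbf Z]$, consider the hidden slots of each type $J\neq\emptyset$. Fill their $K+1-|J|$ antennas outside $J$ with distinct entries of the hidden list, as condition 2 allows. Each input symbol then travels along a single chain of increasing types. It stops if the eavesdropper hears it. Once receiver $l$ has heard it, it travels only in types containing $l$.

Consider the outputs of the nodes $A\cup\{0\}$ in hidden slots whose types avoid $A$. By the preceding description, they are distinct input symbols. None belongs to a $\mathbf c_k$ with $k\in A$, since those symbols travel only in types containing $k$. Generically, these outputs and those $\mathbf c_k$ are therefore linearly independent. Together with (R1), this gives
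$$\operatorname{rank}[\mathbf Y_A;\mathbf Z]\ge\sum_{k\in A}m_k+(|A|+1)\sum_{J\cap A=\emptyset}\alpha_J .$$
Condition 3 now yields (R2). ∎

### C. Choosing the numbers of slots

We split each demand as $d_k=p_k+q_k$. The slots allotted to $q_k$ reuse the eavesdropper's observations, which reduces what it learns. The slots allotted to $p_k$ are all hidden, which creates more key at the other receivers. Put
$$\phi_k(m)=\frac{p_k}{m}+\frac{q_k}{m+1},\qquad b_k=\phi_k(k),\qquad\rho_k=\frac{k+2}{k+1}.$$

**Lemma 3.** Let $p_k,q_k\ge0$ and $\eta>0$ be rational. Suppose that
$$q_k-q_{k+1}\ge\rho_k\,(p_{k+1}-p_k)^+,\qquad 1\le k<K, \tag{7}$$
$$\sum_{k\le j}b_k\le\frac{j}{j+1}\,\eta,\qquad 1\le j\le K. \tag{8}$$
Then $\mathbf d/T$ is achievable in state $DD$, where
$$T=\eta+\sum_{k=1}^K\Big(\frac{d_k}{k}-b_k\Big).$$
If every $q_k$ is zero, it is achievable in state $DN$.

*Proof.* For $1\le s\le K$, define
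$$\beta_s=\frac{(s-1)!\,(K-s)!}{K!},\qquad\tau_s=\frac{(s-1)!\,(K+1-s)!}{(K+1)!}.$$
Then $\tau_s\le\beta_s$ and $K\beta_1=(K+1)\tau_1=1$. For $s\ge2$,
$$(s-1)\beta_{s-1}=(K+1-s)\beta_s,\qquad(s-1)\tau_{s-1}=(K+2-s)\tau_s,\qquad\beta_{s-1}=\tau_{s-1}+\tau_s. \tag{9}$$

For $J\ni k$, the number $\beta_{|J|}$ is the probability that, in a random ordering of $[K]$, the elements up to and including $k$ form $J$. The number $\tau_{|J|}$ is the same probability for an ordering of $\{0,\dots,K\}$. Hence, for $C\subseteq[K]\setminus\{k\}$,
$$\sum_{J\ni k,\ J\cap C=\emptyset}\beta_{|J|}=\frac1{|C|+1},\qquad\sum_{J\ni k,\ J\cap C=\emptyset}\tau_{|J|}=\frac1{|C|+2}. \tag{10}$$

For $J\ne\emptyset$ with $s=|J|$ and $l=\min J$, set
$$\alpha_J=p_l\beta_s+q_l\tau_s,\qquad\omega_J=q_l(\beta_s-\tau_s).$$
Set $\alpha_\emptyset=\eta-\sum_kb_k$, which is positive by (8), and $m_k=d_k$. By (10), the types with minimum $k$ have $d_k/k$ slots, of which $b_k$ are hidden. So there are $T$ slots in all, of which $\eta$ are hidden. The conditions of Lemma 2 are homogeneous, so we may verify them and then clear denominators.

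*Condition 1.* Fix $k$. We construct three kinds of unit flow in $\mathcal N_k$, each for its own capacities.

(a) Take $(\alpha_J,\omega_J)=(\beta_s,0)$. Saturate every arc leaving $J$ except $J\to J^*$. Conservation is the first identity in (9).

(b) Take $(\alpha_J,\omega_J)=(\tau_s,\beta_s-\tau_s)$ and saturate every arc. Conservation at $J$ is the second identity in (9). At $J^*$ the inflow is
$$\tau_s+(s-1)(\beta_{s-1}-\tau_{s-1})=(K+1-s)(\beta_s-\tau_s),$$
which is the outflow. For $s=1$ the second term on the left is absent, and the equality still holds.

(c$_i$) Let $1\le i<k$. Use the capacities of (a) when $J\cap[i]=\emptyset$, and $\rho_i$ times those of (b) otherwise. From vertices $J$ that avoid $[i]$, send the flow (a).

Now let $|J\cap[i]|=1$. Send $\tau_s$ on each of the $K-i-s+1$ arcs that add an element larger than $i$. Send $\rho_i\tau_s$ on each of the other $i+1$ arcs. The outflow is $(K+3-s)\tau_s$. By (9), the inflow is
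$$\beta_{s-1}+(s-2)\tau_{s-1}=(s-1)\tau_{s-1}+\tau_s=(K+3-s)\tau_s .$$

The other vertices that can receive flow are the $J$ with $|J\cap[i]|\ge2$ and the $J^*$ with $J\cap[i]\ne\emptyset$. At each of them, (b) shows that the total incoming capacity is at most the total outgoing capacity. The flow can therefore be continued to the sink in topological order.

We now superpose these flows. For $l\le k$, let $\bar p_l=\min(p_l,\dots,p_k)$. Give weight $\bar p_1$ to (a), weight $q_k$ to (b), and weight $\pi_i=\bar p_{i+1}-\bar p_i$ to (c$_i$). The total value is $p_k+q_k=d_k$, and $0\le\pi_i\le(p_{i+1}-p_i)^+$.

At a type with minimum $l\le k$, the capacities of (a) are used with total weight $\bar p_1+\sum_{i<l}\pi_i=\bar p_l\le p_l$. By (7), those of (b) are used with total weight
$$q_k+\sum_{i=l}^{k-1}\rho_i\pi_i\le q_l .$$
The superposition is thus feasible.

*Condition 2.* For $J=\{k\}$ we have $K\alpha_J\le d_k$. For $s\ge2$, there are $s-1$ subsets of $J$ of size $s-1$ with the same minimum $l$. By (9), they contribute $(s-1)(p_l\beta_{s-1}+q_l\tau_{s-1})\ge(K+1-s)\alpha_J$ entries.

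*Condition 3.* By (10),
$$\sum_{J\cap A=\emptyset}\alpha_J=\alpha_\emptyset+\sum_{k\notin A}\phi_k\big(k+|\{l\in A:l>k\}|\big).$$
Suppose that $k\notin A$ and $k+1\in A$. Replacing $k+1$ by $k$ changes a single term, from $\phi_k(m)$ to $\phi_{k+1}(m)$, where $m\ge k+1$. Since $(m+1)/m\le\rho_k$, (7) shows that the sum does not increase. Among sets of size $j$, the sum is therefore smallest at $A=[j]$. There it equals $\eta-\sum_{k\le j}b_k$, which is at least $\eta/(j+1)$ by (8).

Lemmas 2 and 1 complete the proof. ∎

### D. Achievability of Theorems 1 and 2

Consider first a slot with perfect CSIT from the receivers. Precode $K$ data symbols with the adjugate of a $K\times K$ submatrix of their channel matrix. Send one noise symbol along the null vector formed by that channel matrix's signed maximal minors. Each receiver gets its own symbol, and the noise almost surely reaches the eavesdropper. So (R1) and (R2) hold with $m_k=T=1$, without eavesdropper CSIT.

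These slots give every receiver $\lambda_P$. By time sharing, it remains to treat $\lambda_P=0$. By symmetry and closure, we may assume that $d_1\ge\dots\ge d_K>0$ are rational.

*Theorem 2.* Take $p_k=d_k$, $q_k=0$ and $\eta=1$. Then (7) holds, (8) is (3), and $T=1$.

*Theorem 1.* Let
$$\eta=\max_{1\le i\le K}\frac{i+1}{i}\sum_{k\le i}\frac{d_k}{k+1},$$
and let $i$ attain the maximum. Write $p_k=\theta_kd_k$ and $q_k=(1-\theta_k)d_k$, so that $b_k$ increases strictly with $\theta_k$. The vectors with $0\le\theta_1\le\dots\le\theta_K\le1$ that satisfy (8) form a rational polytope containing $0$. Take its lexicographically largest point, which is a vertex and hence rational. Set $\theta_{K+1}=1$.

If $\theta_k<\theta_{k+1}$, then (8) is tight at index $k$. Otherwise we could raise $\theta_k$ slightly and, if $k<K$, lower $\theta_{k+1}$ so as to keep $b_k+b_{k+1}$ fixed. This would give a lexicographically larger point.

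Condition (7) says that $q_k\ge q_{k+1}$ and $\phi_k(k+1)\ge b_{k+1}$. The first inequality follows from the monotonicity of $\mathbf d$ and $\theta$. The second is clear if $\theta_k=\theta_{k+1}$. If $\theta_k<\theta_{k+1}$, tightness at $k$ gives
$$b_k\ge\frac{\eta}{k(k+1)},\qquad b_{k+1}\le\frac{\eta}{(k+1)(k+2)}.$$
Then $\phi_k(k+1)\ge\frac{k}{k+1}b_k\ge\eta/(k+1)^2\ge b_{k+1}$. So Lemma 3 applies.

Constraint (8) at index $i$ forces $\theta_1=\dots=\theta_i=0$. Let $j\ge i$ be the largest index with $\theta_j<1$. Then (8) is tight at $j$, and $b_k=d_k/k$ for $k>j$. Therefore
$$T=\sum_{k\le j}\frac{d_k}{k}+\frac{\eta}{j+1},$$
which is at most $1$ by (1). ∎

For example, with $K=2$ and $12$ symbols per receiver, the block has $23$ slots:

| Type | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| Hidden slots | 5 | 4 | 4 | 2 |
| Exposed slots | 0 | 2 | 2 | 4 |

### E. Achievability of Theorem 3

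Use the $PP$ and $PD$ slots as above. Put
$$\sigma=\frac{\lambda_{DD}}{2K+1},\qquad d=\frac{\lambda_D-\sigma}{H_K}.$$
Condition (5) says that $d\ge2K^2\sigma$. By approximation, we may assume that both numbers are rational. Take $m_k=d$ and
$$\alpha_\emptyset=\sigma,\qquad\alpha_J=d\beta_{|J|}\quad(\emptyset\ne J\ne[K]),\qquad\alpha_{[K]}=\frac dK-K\sigma,\qquad\omega_{[K]}=K\sigma,$$
with no other exposed slots. The total length is $\sigma+dH_K=\lambda_D$.

Use state $DD$ for the slots of type $\emptyset$, the exposed slots, and $K\sigma$ of the hidden slots of type $[K]$. These number $\lambda_{DD}$. Use state $DP$ for the rest. In a $DP$ slot, replace the intended input $\boldsymbol\xi$ by $h_{00}\boldsymbol\xi-(\mathbf h_0\boldsymbol\xi)\mathbf e_0$. Here $h_{00}$ is the entry of $\mathbf h_0$ for antenna $0$, and $\mathbf e_0$ is the corresponding unit vector. The eavesdropper's output becomes zero, and at $\mathbf S_t=\mathbf I$ the other outputs are unchanged.

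We follow the proof of Lemma 2. For (R1), take $d$ times the flow (a). It brings $d/K$ to the vertex $[K]$. Divert $K\sigma$ of this through $[K]^*$, using the hidden $DD$ slots.

For (R2), we now have $\operatorname{rank}\mathbf Z\le(K+1)\sigma$. Let $|A|=a\ge1$. Omitting the zero outputs, the count of distinct symbols in Lemma 2 becomes
$$(a+1)\sigma+ad(H_K-H_a)\ge(a+1)\sigma+(K-a)\frac dK\ge(K+1)\sigma .$$
Lemma 1 gives each receiver $d$, in addition to $\lambda_P$. The sum is (4). ∎

## VII. Conclusion

For $K$ single-antenna receivers, one single-antenna eavesdropper, at least $K+1$ transmit antennas and Rayleigh fading, we found the SDoF region with delayed eavesdropper CSIT and with none. The receivers may alternate together between perfect and delayed CSIT. Under (5), we also found the exact gain from alternation of the eavesdropper's CSIT. We have not determined the sum SDoF for mixtures of $DP$ and $DD$ outside (5). Nor have we treated slots in which different receivers supply different kinds of CSIT.

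## Appendix A: Converse Proofs of Theorems 1–3

For $A\subseteq\{0,\dots,K\}$ and $B\subseteq[K]$, define
$$f_t(A|B)=I(\mathbf x_t;y_{A,t}\mid y_A^{t-1},W_B,\mathbf S^n)=h(y_{A,t}\mid y_A^{t-1},W_B,\mathbf S^n)-|A|\log\pi e .$$
Then $f_t\ge0$ and $\sum_tf_t(A|B)=I(\mathbf x^n;y_A^n\mid W_B,\mathbf S^n)$. Let $L_t=\log\big((1+M)(1+\mathbb E\|\mathbf x_t\|^2)\big)$. For $P\ge1$, the power constraint shows that the sum of $L_t$ over any $n'$ slots is at most $n'\log P+O(n)$, uniformly in $P$.

Part (c) of the next lemma is the channel output symmetry argument used in [1], [4].

**Lemma 4.**

(a) $f_t(\{l\}|B)\le L_t$.

(b) $f_t(A\cup A'|B\cup B')\le f_t(A|B)+f_t(A'|B')$.

(c) If $\emptyset\ne A\subseteq A'$ and no node of $A'$ supplies perfect CSIT in slot $t$, then $f_t(A'|B)/|A'|\le f_t(A|B)/|A|$.

*Proof.* Part (a) follows from the Gaussian entropy bound, the inequality $1+\|\mathbf h\|^2\|\mathbf x\|^2\le(1+\|\mathbf h\|^2)(1+\|\mathbf x\|^2)$, and Jensen's inequality.

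For (b), split the current outputs into $A$ and $A'\setminus A$, and drop conditioning in the two entropies. This gives the bound $f_t(A|B)+I(\mathbf x_t;y_{A'\setminus A,t}\mid y_{A'}^{t-1},W_{B'},\mathbf S^n)$. The last term is at most $f_t(A'|B')$.

For (c), the pairs $(\mathbf h_{l,t},n_{l,t})$, $l\in A'$, are i.i.d. They are jointly independent of $\mathbf x_t$, the past outputs, the messages and all other channel vectors. So for $C\subseteq A'$, the entropy $h(y_{C,t}\mid y_{A'}^{t-1},W_B,\mathbf S^n)$ depends only on $|C|$. It is submodular and vanishes at $C=\emptyset$, so its ratio to $|C|$ is nonincreasing. Compare $C=A'$ with $C=A$, and drop the conditioning on $y_{A'\setminus A}^{t-1}$. ∎

Order the receivers arbitrarily. Suppressing $t$, write
$$a_k=f_t([k]\,|\,[k]),\qquad a_k'=f_t([k]\,|\,[k-1]),$$
$$g_k=f_t([k]\cup\{0\}\,|\,[k]),\qquad g_k'=f_t([k]\cup\{0\}\,|\,[k-1]).$$
A bar denotes the sum over $t$. Fano's inequality gives
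$$nR_k\le\bar a_k'-\bar a_k+o(n),\qquad nR_k\le\bar g_k'-\bar g_k+o(n). \tag{11}$$
Secrecy gives
$$\bar g_0\le I(\mathbf x^n;z^n\mid W_{[k]},\mathbf S^n)+o(n)\le\bar g_k+o(n). \tag{12}$$

Define
$$\psi_j=\sum_{k\le j}\frac{a_k'-a_k}{k}=a_1'-\frac{a_j}{j}+\sum_{k=2}^j\Big(\frac{a_k'}{k}-\frac{a_{k-1}}{k-1}\Big).$$
If the receivers are in state $D$, each bracket is nonpositive by Lemma 4(c). In every state $a_k'\le a_{k-1}+L_t$, so each bracket is at most $L_t/k$. Thus
$$\psi_j\le a_1'-\frac{a_j}{j}+\begin{cases}0,&\text{receivers in state }D,\\(H_j-1)L_t,&\text{receivers in state }P.\end{cases} \tag{13}$$
In states $DD$ and $DN$, Lemma 4(c) also gives
$$\frac{g_j}{j+1}\le\frac{a_j}{j},\qquad\frac{g_k'}{k+1}\le\frac{g_{k-1}}{k}. \tag{14}$$

**Proof of the converse of Theorem 1.** Fix $i\le j$, and define
$$\Phi=\psi_j+\frac1{j+1}\Big[\frac{i+1}{i}\sum_{k\le i}\frac{g_k'-g_k}{k+1}+\frac{g_i-g_0}{i}+g_j-g_0\Big].$$
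Let $\ell_{ij}$ be the linear form on the left of (1). By (11) and (12), $\bar\Phi\ge n\ell_{ij}(\mathbf R)-o(n)$. Rearranging gives
$$\Phi=\psi_j+\frac{g_j+\chi}{j+1},\qquad\chi=\frac{i+1}{i}\sum_{k\le i}\Big(\frac{g_k'}{k+1}-\frac{g_{k-1}}{k}\Big).$$

In a $DD$ slot, (13) and (14) give $\chi\le0$ and $\Phi\le a_1'\le L_t$.

In a $PP$ or $PD$ slot, Lemma 4(a) and (b) give $g_k'\le g_{k-1}+L_t$ and $g_{k-1}\ge g_j-a_j$ for $k\le i$. Since $\sum_{k\le i}1/(k(k+1))=i/(i+1)$, it follows that
$$\chi\le\frac{i+1}{i}(H_{i+1}-1)L_t-(g_j-a_j).$$
With (13), this yields $\Phi\le\ell_{ij}(\mathbf 1)L_t$, where $\mathbf 1$ is the all-ones vector.

Sum over $t$, divide by $n\log P$, and let $n$ and then $P$ grow. We obtain $\ell_{ij}(\mathbf d-\lambda_P\mathbf 1)\le\lambda_{DD}$.

Now order the $d_k$ decreasingly, and let $K'$ of them exceed $\lambda_P$. If $K'=0$, (1) is trivial. Otherwise we have proved (1) for $j\le K'$. For $j>K'$, the constraint $(i,j)$ follows from the constraint $(\min(i,K'),K')$. ∎

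**Proof of the converse of Theorem 2.** Let $\Phi=\psi_j+(g_j-a_1')/(j+1)$. Lemma 5 in Appendix B states that $\bar a_1'\le\bar g_0+O(n\log\log P)$. With (11) and (12), this gives
$$\bar\Phi\ge n\sum_{k\le j}\frac{R_k}{k}-O(n\log\log P)-o(n).$$
In a $DN$ slot, (13) and (14) give $\Phi\le\frac{j}{j+1}L_t$. In a $PN$ slot, $g_j\le a_j+L_t$, so (13) gives $\Phi\le H_jL_t$. Hence
$$\sum_{k\le j}\frac{d_k-\lambda_P}{k}\le\frac{j}{j+1}\lambda_{DN}.$$
With $K'$ as above, this is (3) for $j\le K'$. Those constraints imply the rest. ∎

**Proof of (4).** Let
$$\Phi=\psi_K+\frac{\zeta}{2K+1},\qquad\zeta=g_K+a_K+g_1'-a_1'-2g_0 .$$
We have
$$\bar\zeta=2(\bar g_K-\bar g_0)+h(z^n\mid y_1^n,\mathbf S^n)-h(z^n\mid y_{[K]}^n,W_{[K]},\mathbf S^n)\ge-o(n).$$
So $\bar\Phi\ge n\sum_kR_k/k-o(n)$.

In a $DD$ slot, (14) gives $\zeta\le\frac{2K+1}{K}a_K-a_1'$, and hence $\Phi\le\frac{2K}{2K+1}L_t$. In every slot, Lemma 4(b) gives $g_K\le g_0+a_K$ and $g_1'\le g_0+a_1'$, so $\zeta\le2a_K$. By (13), $\Phi\le L_t$ in a $DP$ slot and $\Phi\le H_KL_t$ in a $PP$ or $PD$ slot. Therefore
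$$\sum_k\frac{d_k}{k}\le H_K\lambda_P+\lambda_{DP}+\frac{2K}{2K+1}\lambda_{DD}.$$
Averaging over the orderings of the receivers gives (4). ∎

## Appendix B: The Least Alignment Inequality

The next inequality is due to Davoodi and Jafar [12], and appears in this form in [5]. Those works assume bounded channel coefficients, so we adapt their argument to Rayleigh fading.

**Lemma 5.** If the transmitter never learns the eavesdropper's channel, then for $P\ge4$,
$$I(\mathbf x^n;y_1^n\mid\mathbf S^n)\le I(\mathbf x^n;z^n\mid\mathbf S^n)+O(n\log\log P).$$

*Proof.* Round real and imaginary parts down, and set
$$\tilde y_t=\big\lfloor\mathbf h_{1,t}\mathbf x_t/\|\mathbf h_{1,t}\|\big\rfloor,\qquad\tilde z_t=\lfloor\mathbf h_{0,t}\mathbf x_t\rfloor .$$
Both $y_{1,t}-\|\mathbf h_{1,t}\|\tilde y_t$ and $\tilde z_t-\lfloor z_t\rfloor$ have bounded second moments. Hence
$$I(\mathbf x^n;y_1^n\mid\mathbf S^n)\le H(\tilde y^n\mid\mathbf S^n)+O(n),\qquad H(\tilde z^n\mid\mathbf S^n)\le I(\mathbf x^n;z^n\mid\mathbf S^n)+O(n).$$

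It remains to compare the two discrete entropies. Condition on the receivers' channels. The eavesdropper's channel sequence $G$ is then independent of $\mathbf x^n$. For each possible value $a$ of $\tilde y^n$, independently draw $\boldsymbol\xi(a)$ from the law of $\mathbf x^n$ given $\tilde y^n=a$. Replacing $\mathbf x^n$ by $\boldsymbol\xi(\tilde y^n)$ does not change the joint law of $(\mathbf x^n,G)$. Now $\tilde z^n$ is a function of $(\tilde y^n,\boldsymbol\xi,G)$, so
$$H(\tilde z^n\mid G)\ge H(\tilde z^n\mid G,\boldsymbol\xi)=H(\tilde y^n)-H(\tilde y^n\mid\tilde z^n,G,\boldsymbol\xi).$$

Let $w(a)=\exp(-\sum_t|a_t|^2/P)$. Let $V$ be the total weight of the values $a'$ that produce the same $\tilde z^n$ as $\tilde y^n$ does. The Gibbs and Jensen inequalities give
$$H(\tilde y^n\mid\tilde z^n,G,\boldsymbol\xi)\le\log\mathbb EV-\mathbb E\log w(\tilde y^n).$$
By the power constraint, the last term is $O(n)$ after averaging over the receivers' channels.

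For two values $a,a'$, put $\boldsymbol\Delta_t=\boldsymbol\xi_t(a)-\boldsymbol\xi_t(a')$. Then $\|\boldsymbol\Delta_t\|\ge|a_t-a_t'|-\sqrt2$. The two values produce the same $\tilde z^n$ only if $|\mathbf h_{0,t}\boldsymbol\Delta_t|\le\sqrt2$ for all $t$. Given $\boldsymbol\xi$, this has probability at most
$$\prod_t\min\Big(1,\frac{2}{\|\boldsymbol\Delta_t\|^2}\Big)\le\prod_t\frac{C}{1+|a_t-a_t'|^2}$$
for an absolute constant $C$. Therefore
$$\mathbb EV\le\Big(\sup_{b}\sum_{b'}\frac{Ce^{-|b'|^2/P}}{1+|b-b'|^2}\Big)^n,$$
where $b,b'$ range over the Gaussian integers. The terms with $|b-b'|^2\le P$ contribute $O(\log P)$. The others contribute at most $(C/P)\sum_{b'}e^{-|b'|^2/P}=O(1)$. Thus $\log\mathbb EV\le O(n\log\log P)$, which proves the lemma. ∎
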